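# When Do Ties Matter in the Colonel Blotto Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players each allocate $N$ units over $K\ge3$ identical battlefields, and a tied battlefield pays $\alpha/2$ to each of them, where $\alpha\in[0,2]$. We ask how generous the tie-breaking rule must be for ties to survive in equilibrium as $N$ grows. If $\alpha<2-(1+\sqrt2)/K$, then every Nash equilibrium, symmetric or not, has $O(1/N)$ expected ties, and payoffs converge to those of the constant-sum game. If $\alpha$ exceeds this bound by at least $(1+\sqrt2)/K^3$, then for arbitrarily large $N$ some equilibrium ties at least half of the battlefields in expectation. In that equilibrium, players split the budget over a random set of about $K/\sqrt2$ battlefields. We also determine the largest equilibrium share of ties in the limit where $K$ and $N/K^2$ are large. At the threshold, it jumps from $0$ to $2-\sqrt2$.

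## 1. Preliminaries

### 1.1 Introduction

Ewerhart and Kaźmierowski (2024), henceforth EK, introduced Colonel Blotto games in which the joint value $\alpha$ of a tied battlefield is a free parameter. The standard model has $\alpha=1$, and the experiment of Arad and Rubinstein (2012) has $\alpha=0$. Values above one describe contests in which a standoff is jointly preferable to a decision, for instance because co-winners each enjoy most of the prestige.

Two of EK's results pull in opposite directions. Under divisibility assumptions, an equilibrium with uniform marginals exists for every $\alpha\in[0,2]$. In it, ties become rare as the budget grows, so the tie-breaking rule hardly affects payoffs. For $\alpha\ge2-2/K$, however, the players can also coordinate on any pure strategy and tie everywhere.

This raises the question of where the tie-breaking rule begins to matter. One candidate is $\alpha=1$, where ties start to create a surplus. Another is $\alpha=2-2/K$, where pure coordination becomes possible. We show that neither is correct. Up to an error of order $K^{-3}$, the answer is
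$$\underline\alpha_K=2-\frac{1+\sqrt2}{K}.$$

### 1.2 Contribution

Our first contribution is a family of mixed equilibria in which ties do not become rare. Each player abandons a random set of battlefields and splits the budget evenly over the rest. Such equilibria exist at values of $\alpha$ for which no pure equilibrium does.

Our second and main contribution is an inequality satisfied by every equilibrium of the game with equal budgets and $K\ge3$. It requires no symmetry of the strategies and no divisibility assumption. It shows that ties vanish at rate $1/N$ whenever $\alpha<\underline\alpha_K$.

Together, the two results confine the threshold to an interval of length at most $(1+\sqrt2)/K^3$. With six battlefields, it lies between $1.5976$ and $1.6$. We do not determine its position within that interval. For the largest share of ties, the two results match exactly in the limit where $K$ and $N/K^2$ are large, except at the threshold itself.

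### 1.3 Related literature

The closest work is EK, whose relevant results are recalled in Section 2.2. For the constant-sum game, see Hart (2008) on discrete budgets and Roberson (2006) on continuous budgets. Roberson observed that the choice of tie-breaking rule is often immaterial. Proposition 6 below quantifies how far this extends, with equal budgets, to rules that create a surplus.

Recent work treats tie-breaking from a computational angle. Pollatos and Kontogiannis (2026) compute pure equilibria of multiplayer Blotto games in which every highest bidder receives the full prize, which corresponds to $\alpha=2$. Bichler and Ghosh (2026) prove hardness for multiplayer games with non-uniform tie-breaking. Tie prizes in single all-pay contests are studied by Cohen and Sela (2007) and Gelder et al. (2022). We know of no earlier result that bounds the frequency of ties across all equilibria when $\alpha>1$.

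One step of our proof obtains a coupling of given marginals by duality. This general idea is familiar from the theory of joint mixability (Wang and Wang, 2016), but we need only the minimax theorem for finite games.

### 1.4 Overview of the paper

After setting up the model in Section 2, we construct the new equilibria in Section 3 and bound all equilibria in Section 4. Section 5 locates the threshold. Extensions follow in Section 6, and closing remarks in Section 7. The longer proofs are collected in the Appendix.

## 2. The model

### 2.1 Setup and notation

In the game $\mathcal B_\alpha(N,K)$, each player $i\in\{A,B\}$ chooses a vector $s^i$ of $K$ nonnegative integers that sum to $N\ge1$. Her payoff is
$$\pi^i(s^i,s^{-i})=\sum_{k=1}^K\Big(\mathbb 1_{s^i_k>s^{-i}_k}+\frac\alpha2\,\mathbb 1_{s^i_k=s^{-i}_k}\Big).$$

Write $\sigma^i_k$ for the marginal of a mixed strategy $\sigma^i$ on battlefield $k$. The *tie share* of a profile $(\sigma^A,\sigma^B)$ is the expected fraction of tied battlefields,
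$$t=\frac1K\sum_k\sum_x\sigma^A_k(x)\,\sigma^B_k(x).$$
It determines the joint payoff through
$$\pi^A+\pi^B=K+(\alpha-1)Kt. \tag{1}$$

Let $\bar t_\alpha(N,K)$ be the largest tie share of a mixed-strategy Nash equilibrium. We say that *ties persist* at $\alpha$ if $\limsup_{N\to\infty}\bar t_\alpha(N,K)>0$. The *threshold* $\alpha^*_K$ is the infimum of the values $\alpha\in[0,2]$ at which ties persist.

### 2.2 Examples

**Example 1 (EK, Proposition 1).** If $K$ is even and divides $N$, then for each $\alpha\in[0,2]$ there is an equilibrium whose marginals are all uniform on $\{0,\dots,2N/K\}$. Its tie share is $K/(2N+K)$.

**Example 2 (EK, Proposition 6).** If $\alpha\ge2-2/K$, then every pure strategy is a symmetric equilibrium strategy. Hence $\bar t_\alpha(N,K)=1$.

### 2.3 Assumptions

The following is maintained throughout.

**Assumption 1.** $K\ge3$ and $\alpha\in[0,2]$.

In particular, $\underline\alpha_K>1$.

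## 3. Equilibria with persistent ties

### 3.1 Random equal splits

Fix an integer $r$ with $K/2\le r\le K$, and write $N=rd+b$ with $0\le b<r$. The strategy $\sigma^{(r)}$ draws a set of $r$ battlefields uniformly at random and places $d$ units on each of them. The remaining $b$ units always go to battlefields $1,\dots,b$, one to each. Let
$$\varphi(p)=p^2+(1-p)^2,\qquad \alpha_{K,r}=2-\frac{2r}{r^2+(K-r)^2}.$$

**Proposition 1.** *Let $N\ge K^2$ and $K/2\le r\le K$. Suppose that $r$ divides $N$ or that $r\le K-2$. Then $\sigma^{(r)}$ is a symmetric equilibrium strategy if and only if $\alpha\ge\alpha_{K,r}$. The resulting tie share is $\varphi(r/K)$.*

**Proof.** Given in the Appendix. ∎

### 3.2 Discussion

The relevant deviation gives up one high bid and uses the freed units to break all ties. Giving up the bid costs $r/K$, the probability that the opponent bids high. Breaking the ties gains $(1-\alpha/2)K\varphi(r/K)$. Coordination is therefore easiest when $p=r/K$ maximizes $p/\varphi(p)$. The maximum is $(1+\sqrt2)/2$, and it is attained at $p=1/\sqrt2$.

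Randomization is essential. If $N\ge K^2$, a player facing a pure strategy can win $K-1$ battlefields outright. Since the joint payoff is at most $K\max\{1,\alpha\}$, there is then no pure equilibrium for $\alpha<2-2/K$.

### 3.3 Illustration

**Corollary 1.** *In $\mathcal B_\alpha(120,6)$, uniform randomization over the permutations of $(30,30,30,30,0,0)$ is a symmetric equilibrium strategy if and only if $\alpha\ge8/5$.*

**Proof.** Take $r=4$ in Proposition 1. ∎

At $\alpha=8/5$, each player earns $4$, compared with about $3.04$ in Example 1. Incidentally, $(31,31,31,23,2,2)$, the winning allocation in Arad and Rubinstein's tournament up to order, is a deviation of exactly the kind described above. It earns $4$ against $\sigma^{(4)}$, so the equilibrium exists precisely when that allocation is not a profitable deviation.

## 4. A bound for all equilibria

### 4.1 Exploiting mass points

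Let $q=(q_1,\dots,q_K)$ be a list of probability distributions, with distribution functions $F_k(x)=q_k([0,x])$. Its *concentration* is
$$\tau(q)=\frac1K\sum_k\sum_xq_k(x)^2.$$
A player who copied her opponent's mixed strategy and won all ties for free would win $K(1+\tau)/2$ battlefields in expectation. In reality, overbidding has to be financed. The next result bounds the cost of doing so.

Put $c=(1+\sqrt2)/2$, and define
$$\Psi(\tau)=\begin{cases}c\,\tau&\text{if }0\le\tau\le2-\sqrt2,\\[2pt] \tfrac12\big(1+\sqrt{2\tau-1}\big)&\text{if }2-\sqrt2\le\tau\le1,\end{cases}\qquad \Lambda(\tau)=\frac{K(1+\tau)}2-\Psi(\tau).$$
The linear piece of $\Psi$ is the tangent to the second piece at $2-\sqrt2$. Thus $\Psi$ is increasing and concave, with slope at most $c$. Since $K/2>c$, the function $\Lambda$ is increasing and convex, with slope at most $K/2$.

**Proposition 2.** *Let $N\ge K$. Let $q_1,\dots,q_K$ be finitely supported distributions on the nonnegative integers whose means sum to at most $N$. Then there are nonnegative integers $x_k$ such that*
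$$\sum_k(x_k+1)\le N\qquad\text{and}\qquad\sum_kF_k(x_k)\ge\Lambda(\tau(q))-\frac{2K^2}N.$$

**Proof.** Given in the Appendix. ∎

The bids $x_k+1$ are thus affordable, and they win $\sum_kF_k(x_k)$ battlefields outright in expectation.

The proof has two parts. A duality argument shows that the marginals of a minimal counterexample can be coupled so that every nonzero realization only just reaches the target payoff. A direct estimate then shows that no such coupling exists.

### 4.2 The equilibrium inequality

**Proposition 3.** *For every $N\ge1$, the tie share of any Nash equilibrium of $\mathcal B_\alpha(N,K)$ satisfies*
$$K(2-\alpha)\,t\le2\Psi(t)+\frac{4K^2}N. \tag{2}$$
*Moreover, each player earns at least $K/2-2K^2/N$.*

**Proof.** Both claims are trivial for $N<K$, so let $N\ge K$. Let $\tau^i$ be the concentration of player $i$'s marginals. Payoffs are nondecreasing in own bids, so unused units can be placed anywhere. Proposition 2 therefore gives
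$$\pi^i\ge\Lambda(\tau^{-i})-2K^2/N.$$
As $\Lambda\ge K/2$, the second claim follows.

Next, $t\le(\tau^A+\tau^B)/2$, and $\Lambda$ is convex and increasing. Hence
$$\pi^A+\pi^B\ge2\Lambda(t)-4K^2/N=K+Kt-2\Psi(t)-4K^2/N.$$
Comparison with (1) yields (2). ∎

## 5. The threshold

### 5.1 Where ties begin to persist

Let $r_K$ be the integer nearest to $K/\sqrt2$, and let $\overline\alpha_K=\alpha_{K,r_K}$. The following is our main result.

**Proposition 4.**

*(i) If $\alpha<\underline\alpha_K$, then for every $N$,*
$$\bar t_\alpha(N,K)\le\frac{4K}{(\underline\alpha_K-\alpha)N}.$$
*For fixed $K$ and $\alpha$, all equilibrium payoffs are $K/2+O(1/N)$.*

*(ii) If $\alpha\ge\overline\alpha_K$, then for every multiple $N\ge K^2$ of $r_K$, there is an equilibrium with tie share at least $1/2$ in which each player earns at least $K/2+(\alpha-1)K/4$. If $K\ge6$, this holds for every $N\ge K^2$.*

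*(iii) The threshold satisfies*
$$2-\frac{1+\sqrt2}K\;\le\;\alpha^*_K\;\le\;\overline\alpha_K\;\le\;2-\frac{1+\sqrt2}K+\frac{1+\sqrt2}{K^3}.$$

**Proof.** (i) Insert $\Psi(t)\le ct$ into (2). The claim about payoffs then follows from (1) and the lower bound in Proposition 3.

(ii) We have $K/2\le r_K\le K$, and $r_K\le K-2$ when $K\ge6$. Apply Proposition 1 and (1), noting that $\varphi\ge1/2$.

(iii) Only the last inequality remains. Expanding both sides shows that $c\varphi(p)-p=2c(p-1/\sqrt2)^2$. For $p=r_K/K$, we have $|p-1/\sqrt2|\le1/(2K)$. Therefore
$$K(\overline\alpha_K-\underline\alpha_K)=2c-\frac{2p}{\varphi(p)}=\frac{4c\,(p-1/\sqrt2)^2}{\varphi(p)}\le\frac{2c}{K^2}.\qquad∎$$

Example 1 shows that the rate $1/N$ in part (i) cannot be improved in general. Close to the threshold, the bound is informative only for large budgets. Table 1 lists some values.

| $K$ | $r_K$ | $\underline\alpha_K$ | $\overline\alpha_K$ | $2-2/K$ |
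|---|---|---|---|---|
| 3 | 2 | 1.19526 | 1.20000 | 1.33333 |
| 4 | 3 | 1.39645 | 1.40000 | 1.50000 |
| 5 | 4 | 1.51716 | 1.52941 | 1.60000 |
| 6 | 4 | 1.59763 | 1.60000 | 1.66667 |
| 7 | 5 | 1.65511 | 1.65517 | 1.71429 |
| 10 | 7 | 1.75858 | 1.75862 | 1.80000 |

*Table 1. Bounds on $\alpha^*_K$, and the onset of pure coordination.*

### 5.2 How many ties can be sustained?

Inequality (2) remains useful above the threshold, where by (1) it bounds the best equilibrium joint payoff. It is asymptotically exact in two regimes.

**Proposition 5.**

*(i) Fix $K$ and an integer $r$ with $K/\sqrt2\le r\le K$. If $\alpha=\alpha_{K,r}$, then $\limsup_{N\to\infty}\bar t_\alpha(N,K)=\varphi(r/K)$.*

*(ii) Fix $\gamma\ge0$ with $\gamma\ne1+\sqrt2$, and let $\alpha=2-\gamma/K$. If $K\to\infty$ and $N/K^2\to\infty$, then*
$$\bar t_\alpha(N,K)\to\begin{cases}0&\text{if }\gamma>1+\sqrt2,\\[2pt] \dfrac{1+\gamma+\sqrt{1+2\gamma-\gamma^2}}{\gamma^2}&\text{if }2<\gamma<1+\sqrt2,\\[6pt] 1&\text{if }\gamma\le2.\end{cases}$$

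**Proof.** Given in the Appendix. ∎

As $\gamma$ rises to $1+\sqrt2$, the middle expression tends to $2-\sqrt2\approx0.586$. In the limit, a slightly more generous rule thus moves the best equilibrium from a negligible share of ties to ties on most battlefields.

## 6. Extensions

### 6.1 Divisible resources

Suppose now that each player divides one unit of a perfectly divisible resource. Payoffs are as before, and mixed strategies are Borel probability measures on the simplex.

**Proposition 6.** *In the continuous game, if $\alpha<\underline\alpha_K$, then all equilibrium marginals are atomless, and the set of equilibria is the same as for $\alpha=1$. If $\alpha\ge\overline\alpha_K$, there is an additional equilibrium in which each player splits the budget evenly over a uniformly random set of $r_K$ battlefields.*

**Proof.** Given in the Appendix. ∎

### 6.2 The standard model

Proposition 2 also measures the cost of predictable play in the constant-sum game.

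**Corollary 2.** *Let $N\ge K$. In $\mathcal B_1(N,K)$, a best response to a mixed strategy whose marginals have concentration $\tau$ earns at least*
$$\frac K2+\frac{K-1-\sqrt2}2\,\tau-\frac{2K^2}N.$$

**Proof.** Combine Proposition 2 with $\Psi(\tau)\le c\tau$. ∎

## 7. Conclusion

With large and equal budgets, the payoff predictions of the constant-sum model survive a substantial premium on ties. They fail before pure coordination becomes possible, however, because players can coordinate on a common bid size while concealing where they bid. Whether ties persist for some $\alpha\in[\underline\alpha_K,\overline\alpha_K)$ remains open. We conjecture that they do not.

## A. Appendix

**Proof of Proposition 1.** Put $p=r/K$, $z=1-p\le p$, and $\beta=1-\alpha/2$. The tie share is clearly $\varphi(p)$. Note that $d\ge K$ and $r\ge2$.

For a pure strategy $s$, let $y_k=s_k-1$ if $k\le b$, and $y_k=s_k$ otherwise. Then $y_k\ge-1$ and $\sum_ky_k=rd$. Against $\sigma^{(r)}$, battlefield $k$ pays as follows.

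| $y_k=-1$ | $y_k=0$ | $0<y_k<d$ | $y_k=d$ | $y_k>d$ |
|---|---|---|---|---|
| $0$ | $z-\beta z$ | $z$ | $1-\beta p$ | $1$ |

Every allocation in the support of $\sigma^{(r)}$ therefore earns $V=Kz+rp-\beta K\varphi(p)$. Let $h$ be the number of battlefields with $y_k\ge d$. We have $h\le r$, since otherwise $\sum_ky_k\ge(r+1)d-(K-r-1)>rd$.

If $h\le r-1$, the payoff is at most $Kz+(r-1)p$. This bound is attained by setting $y_k=d+1$ on $r-1$ battlefields and $y_k=1$ elsewhere, and adding the remaining $d-K$ units to one of the high bids. The bound is at most $V$ if and only if $\beta K\varphi(p)\le p$, that is, $\alpha\ge\alpha_{K,r}$. This proves necessity.

It remains to treat $h=r$ when $\alpha\ge\alpha_{K,r}$. Compare $s$ with the allocation in the support that bids high on the same $r$ battlefields. The strategy $s$ bids less only where $y_k=-1$, and there by exactly one unit. If $b=0$, the two allocations therefore coincide.

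If $b>0$, then $s$ bids less on at least as many battlefields as it bids more. Each lower bid loses $(1-\beta)z$, and each higher bid gains at most $\beta p$. In this case $r\le K-2$, so
$$\beta\le\frac p{K\varphi(p)}\le\frac2K\le z.$$
The inequality $\beta\le z$ is equivalent to $\beta p\le(1-\beta)z$. Hence $s$ earns at most $V$. ∎

Three lemmas lead to Proposition 2. We use the identities $1/(2c)=\sqrt2-1$ and $c-1=1/(4c)$. A concave function lies below its tangents, so $\Psi(\tau)\ge(1+\sqrt{2\tau-1})/2$ on $[1/2,1]$. Since $2\varphi(p)-1=(2p-1)^2$, it follows that
$$\Psi(\varphi(p))\ge p\quad\text{for }p\in[0,1],\text{ with equality if }p\ge1/\sqrt2. \tag{A.1}$$

**Lemma A.1.** *Let $a,z\ge0$ with $a+z\le1$.*

*(i) Both $a^2+az$ and $z^2+az$ are at most $\Psi(a^2+z^2)$.*

*(ii) Let $\max\{a,z\}<H\le1$, and put $D=a^2+Hz-\Psi(a^2+z^2)$. Then*
$$(1-H^2)D\le(1-z)^2(H-a)(H-z).$$

**Proof.** (i) We may assume that $w=a+z>0$. Let $p=a/w$. By concavity, $\Psi(0)=0$, and (A.1),
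$$\Psi(a^2+z^2)=\Psi(w^2\varphi(p))\ge w^2\Psi(\varphi(p))\ge w^2p=a^2+az.$$
The other bound follows by symmetry.

(ii) We may assume that $D>0$.

*Case 1: $z\le1/\sqrt2$.* We first show that
$$D\le(H-a)(H/c-z). \tag{A.2}$$
If $a^2+z^2\le2-\sqrt2$, then $\Psi(a^2+z^2)=c(a^2+z^2)$, and expanding gives
$$(H-a)(H/c-z)-D=\frac{(2cz+a-2H)^2}{4c}\ge0.$$
Otherwise $a>1/\sqrt2$, because $a^2+z^2\le2-\sqrt2$ whenever $a,z\le1/\sqrt2$ and $a+z\le1$. Then $z<1-1/\sqrt2<(\sqrt2-1)H=H/(2c)$. Part (i) gives $D\le z(H-a)$, and (A.2) follows again.

Now let $u=z/H\in[0,1)$. Since $u^2(1-u)\le4/27$ and $1/c<23/27$,
$$1/c-u\le1-u-u^2(1-u)=(1-u)(1-u^2).$$
Thus $D\le(H-a)(H-z)(1-u^2)$. The claim follows from $(1-H^2)(1-u^2)\le(1-Hu)^2=(1-z)^2$.

*Case 2: $z>1/\sqrt2$.* Put $\varepsilon=1-z$ and $\eta=1-H$. Then $a\le\varepsilon$ and $0<\varepsilon<1/3$. By (A.1), $\Psi(\varepsilon^2+z^2)=z$. As the slope of $\Psi$ is at most $c$, we get $\Psi(a^2+z^2)\ge z-c(\varepsilon^2-a^2)$. Hence
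$$D\le c\varepsilon^2-z\eta=z(\eta_0-\eta),\qquad\text{where }\eta_0=c\varepsilon^2/z.$$
From $\varepsilon/z<\sqrt2-1$ we obtain $\eta_0<\varepsilon/2$. As $D>0$, we can write $\eta=u\eta_0$ with $u\in[0,1)$. Then
$$H-z=\varepsilon-\eta\ge(2-u)\eta_0,\qquad H-a\ge1-\tfrac32\varepsilon>\tfrac12.$$
Also $4c\,u(1-u)\le5u(1-u)\le2-u$, because $5u^2-6u+2$ has no real root. Using $1-H^2\le2\eta$, we conclude that
$$(1-H^2)D\le2c\,\varepsilon^2\eta_0\,u(1-u)\le\tfrac12\varepsilon^2\eta_0(2-u)\le\varepsilon^2(H-a)(H-z).\qquad∎$$

In the next two lemmas, write $\Phi(x)=\sum_kF_k(x_k)$, $\tau_k=\sum_xq_k(x)^2$, and $\tau=\tau(q)$. If $X_k$ has law $q_k$, then comparison with an independent copy gives
$$\mathbb E\,F_k(X_k)=(1+\tau_k)/2. \tag{A.3}$$

**Lemma A.2.** *Let $X$ be a finitely supported random vector in $[0,\infty)^K$ with marginals $q_k$, and let $g=\Phi(X)-v$ for a constant $v$. Suppose that $g\le0$ whenever $X=0$ and that, for each $k$, $g\le q_k(X_k)$ whenever $X_k>0$. Then $\mathbb E\,g\le\Psi(\tau)$.*

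**Proof.** We may assume that $G=\mathbb E\,g>0$. Let $H$ be the largest value of $g$, attained at a support point $s$, and let $I=\{k:s_k>0\}$. Since $H>0$, the set $I$ is nonempty. Moreover, $H\le q_k(s_k)\le1$ for $k\in I$. Define
$$z_k=q_k(0),\qquad a_k=\Big(\sum_{x>0}q_k(x)^2\Big)^{1/2},\qquad\Delta_k=\Psi(\tau_k)-G.$$
Then $\tau_k=a_k^2+z_k^2$ and $a_k+z_k\le1$. By the concavity of $\Psi$, it suffices to show that $\sum_k\Delta_k\ge0$. We may assume that $J=\{j:\Delta_j<0\}$ is nonempty. We show that the surplus on $I$ covers the deficit on $J$.

*Step 1: Battlefields with a deficit.* Splitting the expectation according to whether $X_k=0$ gives, for every $k$,
$$G\le a_k^2+Hz_k. \tag{A.4}$$
If $a_k\ge H$, the right-hand side is at most $a_k^2+a_kz_k$. If $z_k\ge H>a_k$, it is at most $a_kz_k+z_k^2$. In both cases $\Delta_k\ge0$ by Lemma A.1(i). Thus $\max\{a_j,z_j\}<H$ for $j\in J$. For $k\in I$ we have $a_k\ge q_k(s_k)\ge H$, so $I$ and $J$ are disjoint.

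*Step 2: A deficit forces a surplus.* Let $j\in J$ and $k\in I$. Since $g\le a_j$ whenever $X_j>0$,
$$G\le\mathbb E\min\{g,a_j\}+z_j(H-a_j).$$
Bound the minimum by $a_j$ when $X_k\in\{0,s_k\}$, and by $q_k(X_k)$ otherwise. As $a_j<H\le q_k(s_k)\le a_k$, this gives
$$\mathbb E\min\{g,a_j\}\le a_jz_k+a_k^2-q_k(s_k)\big(q_k(s_k)-a_j\big)\le a_kz_k+a_k^2-H(H-a_j).$$
By Lemma A.1(i), therefore, $\Delta_k\ge(H-a_j)(H-z_j)$.

Let $S=\min_{k\in I}\Delta_k$. Combining the last bound with (A.4) and Lemma A.1(ii) yields
$$(1-H^2)(-\Delta_j)\le(1-z_j)^2S\qquad\text{for all }j\in J. \tag{A.5}$$

*Step 3: Counting.* For $k\in I$,
$$2F_k(s_k)-1-\tau_k\le1-\tau_k\le1-H^2.$$
For $k\notin I$,
$$2F_k(s_k)-1-\tau_k=2z_k-1-\tau_k\le-(1-z_k)^2.$$
By (A.3), the left-hand sides sum to $2(\Phi(s)-\mathbb E\,\Phi(X))\ge0$. Hence
$$\sum_{j\in J}(1-z_j)^2\le|I|\,(1-H^2).$$
The left-hand side is positive, so $H<1$. Summing (A.5) over $J$ now gives
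$$\sum_{j\in J}(-\Delta_j)\le|I|\,S\le\sum_{k\in I}\Delta_k.$$
All remaining $\Delta_k$ are nonnegative, which completes the proof. ∎

**Lemma A.3.** *Let $q_1,\dots,q_K$ have finite supports in $[0,\infty)$, each containing $0$. Let $B>0$ be at least the sum of their means. Then there is $x\in\prod_k\operatorname{supp}q_k$ with $\sum_kx_k<B$ and $\Phi(x)\ge\Lambda(\tau)$.*

**Proof.** Take a counterexample that minimizes $\sum_k|\operatorname{supp}q_k|$, and put $v=\Lambda(\tau)$. Call $x\in\prod_k\operatorname{supp}q_k$ a *cover* if $\Phi(x)\ge v$. Every cover satisfies $\sum_kx_k\ge B$, so the zero vector is not a cover. The vector of largest support points is a cover, since $v\le\Lambda(1)<K$. In particular, the sum $m$ of the means is positive.

*Step 1: An auxiliary game.* Consider the following finite zero-sum game. The maximizer picks a pair $(k,w)$ with $0<w\in\operatorname{supp}q_k$. The minimizer picks a cover $x$ and pays
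$$\frac{\mathbb 1_{x_k\ge w}}{q_k([w,\infty))}.$$
A mixed strategy of the maximizer amounts to a *price system*. This is a list of nondecreasing functions $y_k$ on $\operatorname{supp}q_k$ with $y_k(0)=0$ and $\sum_k\sum_wq_k(w)y_k(w)=1$, under which a vector $x$ costs $\sum_ky_k(x_k)$. The pair $(k,w)$ has positive probability exactly when $y_k$ increases strictly at $w$.

The prices $y_k(w)=w/m$ show that the value $\rho$ of the game is at least $B/m\ge1$. Fix an optimal price system $y$ and an optimal distribution $\mu$ over covers. Every cover costs at least $\rho$, and the covers in the support of $\mu$ cost exactly $\rho$.

*Step 2: Each $y_k$ is strictly increasing.* Suppose not, and let $\tilde q_k$ be the image of $q_k$ under $y_k$. These distributions have fewer support points in total. Their supports contain $0$, and their means sum to $1$. Merging atoms cannot lower concentration, so $\tau(\tilde q)\ge\tau$.

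By minimality, the lemma holds for $\tilde q$ with $B=1$. Hence there are support points $\tilde x_k$ with $\sum_k\tilde x_k<1$ and $\sum_k\tilde F_k(\tilde x_k)\ge\Lambda(\tau(\tilde q))\ge v$. Let $x_k$ be the largest support point of $q_k$ with $y_k(x_k)=\tilde x_k$. Then $F_k(x_k)=\tilde F_k(\tilde x_k)$. So $x$ is a cover that costs less than $1\le\rho$, which is impossible.

*Step 3: A coupling.* By Step 2, the maximizer uses every pair $(k,w)$. Each pair therefore earns exactly $\rho$ against $\mu$, that is,
$$\mu(x_k\ge w)=\rho\,q_k([w,\infty)).$$
Let $X$ be drawn from $\mu$ with probability $1/\rho$, and let $X=0$ otherwise. Then $X$ has marginals $q_k$.

Suppose that $x\in\operatorname{supp}\mu$ and $x_k>0$. Lowering $x_k$ to the preceding support point reduces the cost below $\rho$, so the resulting vector is not a cover. Thus $\Phi(x)-q_k(x_k)<v$. We also have $\Phi(0)<v$.

These finitely many strict inequalities remain true with $v-\delta$ in place of $v$, for some $\delta>0$. Lemma A.2 then gives $\mathbb E\,\Phi(X)-v+\delta\le\Psi(\tau)$. But $\mathbb E\,\Phi(X)-v=\Psi(\tau)$ by (A.3), a contradiction. ∎

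**Proof of Proposition 2.** Put $\varepsilon=(K-1)/N\in(0,1)$ and $q_k'=(1-\varepsilon)q_k+\varepsilon\delta_0$, where $\delta_0$ is the point mass at zero. The means of the $q'_k$ sum to at most $B=N-K+1$. Lemma A.3 provides nonnegative integers $x_k$ with $\sum_kx_k\le N-K$ and $\sum_kF'_k(x_k)\ge\Lambda(\tau(q'))$.

Now $F_k\ge F'_k-\varepsilon$ and $\tau(q')\ge(1-\varepsilon)^2\tau(q)\ge\tau(q)-2\varepsilon$. Since $\Lambda$ is increasing with slope at most $K/2$,
$$\sum_kF_k(x_k)\ge\Lambda(\tau(q))-2K\varepsilon\ge\Lambda(\tau(q))-2K^2/N.\qquad∎$$

**Proof of Proposition 5.** The function $\varphi$ maps $[1/\sqrt2,1]$ increasingly onto $[2-\sqrt2,1]$. For $p$ in the former interval and $t=\varphi(p)$, (A.1) gives $2\Psi(t)/t=2p/\varphi(p)$. This ratio has derivative $2(1-2p^2)/\varphi(p)^2$ in $p$, so it decreases strictly from $1+\sqrt2$ to $2$.

For $\gamma\in[2,1+\sqrt2)$, let $p_\gamma\in(1/\sqrt2,1]$ solve $2p/\varphi(p)=\gamma$. Then, for $t\in[0,1]$,
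$$\gamma t\le2\Psi(t)\quad\Longrightarrow\quad t\le\varphi(p_\gamma). \tag{A.6}$$

(i) As $r/K$ is rational, it exceeds $1/\sqrt2$. It equals $p_\gamma$ for $\gamma=K(2-\alpha_{K,r})$. By (2) and (A.6), every limit point of $\bar t_\alpha(N,K)$ is at most $\varphi(r/K)$. Proposition 1 attains this value along multiples of $r$.

(ii) The case $\gamma\le2$ is Example 2. In the other cases, (2) shows that every limit point $t$ satisfies $\gamma t\le2\Psi(t)$. If $\gamma>2c$, this forces $t=0$.

If $2<\gamma<2c$, then (A.6) gives $t\le\varphi(p_\gamma)$. For the matching lower bound, take $r=\lfloor p_\gamma K\rfloor$. For large $K$, we have $1/\sqrt2\le r/K\le p_\gamma$ and $r\le K-2$. Thus $\alpha_{K,r}\le\alpha$, and Proposition 1 provides equilibria whose tie shares tend to $\varphi(p_\gamma)$.

Finally, $t=\varphi(p_\gamma)$ satisfies $\gamma t=1+\sqrt{2t-1}$, and hence $\gamma^2t^2-2(1+\gamma)t+2=0$. The product of the two roots is $2/\gamma^2$, while $t=2p_\gamma/\gamma>\sqrt2/\gamma$. So $t$ is the larger root, as stated. ∎

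**Proof of Proposition 6.** Let $X$ be a random allocation whose marginals have concentration $\tau$. For an integer $M\ge1$, consider the variables $\lceil MX_k\rceil$. They sum to at most $N=M+K-1$, and their laws have concentration at least $\tau$. Proposition 2 gives nonnegative integers $x_k$ with $\sum_kx_k\le M-1$ and
$$\sum_k\Pr(X_k\le x_k/M)\ge\Lambda(\tau)-2K^2/N.$$
Some feasible allocation exceeds $x_k/M$ on every battlefield. Letting $M\to\infty$, we see that in any equilibrium
$$\pi^i\ge\Lambda(\tau^{-i})\ge K/2+(K/2-c)\,\tau^{-i}.$$

Let $\bar\tau=(\tau^A+\tau^B)/2\ge t$. Adding the two inequalities and using (1), we obtain
$$(\underline\alpha_K-1)\,\bar\tau\le(\alpha-1)\,t\le\max\{\alpha-1,0\}\,\bar\tau.$$
If $\alpha<\underline\alpha_K$, it follows that $\bar\tau=0$, so all marginals are atomless. This applies in particular to $\alpha=1$. Against atomless marginals, the payoff of every strategy is independent of $\alpha$. The equilibrium sets therefore coincide.

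For the second claim, repeat the proof of Proposition 1 with $r=r_K$, $b=0$, and $d=1/r$. An allocation with $r$ bids of at least $d$ belongs to the support. Any other allocation earns at most $Kz+(r-1)p$, which does not exceed $V$ when $\alpha\ge\overline\alpha_K$. Since this equilibrium has atoms, it is not an equilibrium for $\alpha=1$. ∎

## References

Arad, A. and Rubinstein, A. (2012). Multi-dimensional iterative reasoning in action: The case of the Colonel Blotto game. *Journal of Economic Behavior & Organization*, 84:571–585.

Bichler, M. and Ghosh, A. (2026). The complexity of multiplayer Colonel Blotto games with player-specific values. arXiv:2609.30019.

Cohen, C. and Sela, A. (2007). Contests with ties. *The B.E. Journal of Theoretical Economics*, 7(1).

Ewerhart, C. and Kaźmierowski, S. (2024). An equilibrium analysis of the Arad-Rubinstein game. arXiv:2403.17139.

Gelder, A., Kovenock, D., and Roberson, B. (2022). All-pay auctions with ties. *Economic Theory*, 74.

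Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. *International Journal of Game Theory*, 36:441–460.

Pollatos, V. and Kontogiannis, A. (2026). The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956.

Roberson, B. (2006). The Colonel Blotto game. *Economic Theory*, 29:1–24.

Wang, B. and Wang, R. (2016). Joint mixability. *Mathematics of Operations Research*, 41:808–826.
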